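# How Many Tilted Samples Can Be Generated from $n$ Untilted Ones?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator receives $n$ independent samples from an unknown $s$-Hölder density on $[0,1]^d$ that is bounded away from zero. It must return $m$ points whose joint law is close, in total variation, to that of $m$ independent samples from the exponential tilt of the density by $\theta$. We show that the largest feasible $m$ is $rn+\Theta(n^{1-\gamma})$, where $r$ is the worst-case acceptance rate of rejection sampling. We find $\gamma$ for every $s>0$, every $d$ and every $\theta\neq0$, with no logarithmic gaps. If $\theta$ has $k$ nonzero coordinates, there is a phase transition at $d=k+2$ and, when $s>1$, another at $d=2s+k+2$. Below the first, it is optimal to supplement the data with draws from a learned model. Above it, the optimal order is attained by moving points that rejection sampling would discard, and the exponent stays bounded away from that of resampling as $d$ grows.

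## 1. INTRODUCTION

In stress testing and climate modelling, data come from one law while scenarios are wanted from an exponential tilt of it. Mandal et al. [1] resample the data according to the tilting weights, train a diffusion model on the result, and bound the error in the law of one generated point.

A trained model can be run any number of times, and its outputs are used together. This raises a question that [1] does not address. *How many generated points can jointly pass for independent tilted samples, and how many more is this than resampling provides?*

We answer this question for linear tilts of smooth densities on the cube. To first order, no generator improves on rejection sampling. At second order, generation beats every resampling rule by a polynomial factor. The size of the gain depends on the dimension $d-k$ of the face on which the weight is largest.

1. If $d-k\le2$, one should learn the density and use it to fill a small deficit near that face.
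2. If $d-k>2$, one should transport rejected points into the deficit. The exponent of the gain then stops depending on $d$.
3. If $s>1$ and $d-k>2s+2$, the rejected points are too sparse to exploit all the smoothness, and a third exponent appears.

Most earlier work on tilting concerns estimation or a single draw. The weighted empirical measure is studied in [1, 2, 3], and Coste and Goldman [4] find the order of its Wasserstein error. Block and Polyanskiy [5] study the selection of one point from $n$ proposals. Exact minimax errors for that problem under a bounded density ratio are given in [6, 7]. Thams et al. [8] use resampled points jointly, as a substitute for a target sample in hypothesis tests. None of these works bounds the number of points that an unrestricted generator can produce.

The closest work is on *sample amplification*, by Axelrod et al. [9, 10]. It is the case $\theta=0$ of our question, and we adopt its criterion. Our first generator adapts a device used there and in work on the information in additional observations [11, 12]: estimate from one half of the data, and hide synthetic points in the other half. Our first lower bound is in the spirit of the product-model bounds of [10]. Without a tilt, however, there are no rejected points to move. To our knowledge the transport generator, the second lower bound and both phase transitions are new.

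Section 2 states the theorem. Section 3 describes the generators and the lower bounds, and Section 4 gives an example. All proofs are in Appendix A.

## 2. ON THE NUMBER OF TILTED SAMPLES

### 2.1. THE GENERATION PROBLEM AND ITS THRESHOLD

Let $Q=[0,1]^d$, and fix $\theta\in\mathbb R^d$ with $k\ge1$ nonzero coordinates. After permuting and reflecting coordinates, $e^{\theta^Tx}$ is proportional to $e^{-u(x)}$, where
$$u(x)=a_1x_1+\dots+a_kx_k,\qquad a_i>0 .$$
For a density $f$ on $Q$, put $M_f=\int e^{-u}f$. The tilted density is $f_\theta=e^{-u}f/M_f$, and $M_f$ is the acceptance rate of rejection sampling.

Fix $s>0$ and let $q=\lceil s\rceil$. Let $\|f\|_s$ be the largest of the sup norms of the partial derivatives of order less than $q$ and the $(s-q+1)$-Hölder seminorms of those of order $q-1$. As in the minimax theorem of [1], we bound the normalizing constant below:
$$\mathcal F=\Big\{f:\ \int_Q f=1,\ \ \|f\|_s\le L,\ \ f\ge 1/L,\ \ M_f\ge r\Big\}.$$

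**Assumption 1.** Some $f_0\in\mathcal F$ satisfies $\|f_0\|_s<L$, $\min f_0>1/L$ and $M_{f_0}=r$.

This holds, for example, when $L>1$ and $r=\int_Qe^{-u}$.

A *generator* is any Markov kernel $G$ from $Q^n$ to $(\mathbb R^d)^m$. It may depend on $\theta$ and $\mathcal F$. Reweighted or guided diffusion models trained on the $n$ samples are generators. Define
$$\mathcal E(n,m)=\inf_G\sup_{f\in\mathcal F}\operatorname{TV}\big(Gf^{\otimes n},\,f_\theta^{\otimes m}\big),\qquad m^*(n,\varepsilon)=\max\{m:\mathcal E(n,m)\le\varepsilon\},$$
and
$$\gamma=\begin{cases}\dfrac{d}{(k+2)(2s+d)} & \text{if } d\le k+2 &\text{(regime I)},\\[3mm] \dfrac1{2s+k+2} & \text{if } d>k+2,\text{ and } s\le1\text{ or } d\le 2s+k+2&\text{(regime II)},\\[3mm] \dfrac{d+4-2s}{(k+4)(d+2)+4(s-1)} & \text{if } s>1\text{ and } d>2s+k+2&\text{(regime III)}.\end{cases}$$

Throughout, $c$ and $C$ denote positive constants that depend only on $d,\theta,s,L,f_0$.

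**Theorem 1.** *Under Assumption 1, for every $t>0$ and $m_n=\lfloor rn+tn^{1-\gamma}\rfloor$,*
$$1-\frac Ct\ \le\ \liminf_{n\to\infty}\mathcal E(n,m_n)\ \le\ \limsup_{n\to\infty}\mathcal E(n,m_n)\ \le\ Ct .$$
*Consequently $m^*(n,\varepsilon)=rn+\Theta(n^{1-\gamma})$ for every $\varepsilon\in(0,1)$.*

Below this threshold, any guarantee for a procedure run on independent tilted data, such as the training of a denoiser, holds for the generated data with additional failure probability $\varepsilon$. Sufficiently far above it, a test that knows $f$ distinguishes the two, for some $f\in\mathcal F$.

For comparison, consider a rule that only returns input points. Take $f=f_0$ and $m=rn(1+\delta)$ with $\delta$ small. A true tilted sample has no repeated points. Its expected count in $\{u\le\delta/2\}$ exceeds that of the input by at least $cn\delta^{k+1}$, while both counts have variance $O(n\delta^k)$. By Chebyshev's inequality the rule has error at least $1-C/(n\delta^{k+2})$. So resampling gains at most $O(n^{1-1/(k+2)})$ points. In every dimension, by contrast,
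$$\gamma\le\frac1{k+2+2\min(s,1)}<\frac1{k+2}.$$

### 2.2. THE POISSON FORMULATION

Since $\gamma<1/2$, we may replace both sample sizes by Poisson variables. Let $\mathsf P(F)$ be the law of the Poisson process on $Q$ with intensity $F$. Put $\rho=e^{\delta-u}$ and, for $\mathcal F'\subset\mathcal F$,
$$\mathcal P(\lambda,\delta;\mathcal F')=\inf_G\sup_{f\in\mathcal F'}\operatorname{TV}\big(G\,\mathsf P(\lambda f),\ \mathsf P(\lambda\rho f)\big),$$
where $G$ now maps finite configurations to finite configurations.

Thinning solves this problem outside the *deficit region*
$$D=\{x\in Q:u(x)<\delta\},\qquad |D|\asymp\delta^k .$$
Inside $D$ the target has more points than the input, by a fraction of order $\delta$.

All limits in the next section are taken as
$$\lambda\to\infty,\qquad \delta\lambda^{\gamma}\to t\in(0,\infty).\tag{1}$$

## 3. ON THE OPTIMAL GENERATORS

### 3.1. LEARNING THE DEFICIT

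The first generator thins the data outside $D$ and draws the missing points from a density fitted to half of the data.

**Proposition 1.** *In regime I, $\limsup\mathcal P(\lambda,\delta;\mathcal F)\le Ct$.*

Any generative model whose density has the minimax pointwise mean squared error can be used here.

### 3.2. TRANSPORTING THE SURPLUS

**Proposition 2.** *In regimes II and III, $\limsup\mathcal P(\lambda,\delta;\mathcal F)\le Ct$.*

For $s\le1$ the generator estimates nothing. It takes points at distance of order $\delta$ from $D$, which thinning would delete, and shifts them into $D$. The density of these points is wrong by $O(\delta^s)$ in any dimension.

For $s>1$ we extrapolate $f$ into $D$ from several shifts. Some extrapolation weights are negative. They require a point at $x$ to leave with probability proportional to an unknown ratio $f(z)/f(x)$, and a plug-in estimate of this ratio is too inaccurate.

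We therefore give each point a private pool of rejected points, which is usually empty, and let the pool decide whether the point moves. Moves run in both directions between $x$ and $z$, and their errors cancel to first order. The rule is inspired by Barker's reversible acceptance probability [13] and by Bernoulli factories [14].

### 3.3. OPTIMALITY

Let $\mathcal F_==\{f\in\mathcal F:M_f=r\}$. The lower bounds hold on this subclass, so knowing the normalizing constant does not help.

**Proposition 3.** *In regimes I and II, $\liminf\mathcal P(\lambda,\delta;\mathcal F_=)\ge1-C/t$.*

**Proposition 4.** *In regime III, $\liminf\mathcal P(\lambda,\delta;\mathcal F_=)\ge1-C/t$.*

For Proposition 3 we place random bumps inside $D$, about which the target carries more information than the input. For Proposition 4 the perturbations are much wider than $D$ and change sign exactly at its boundary. Here we compare the payoff from betting on a few of the random signs, which is a comparison of experiments in Blackwell's sense [15].

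## 4. AN EXAMPLE

Suppose that one coordinate is tilted, so $k=1$. The table gives the order of $m^*-rn$. Resampling gains at most $O(n^{2/3})$ in every column.

| | $d=1$ | $d=2$ | $3\le d\le7$ | $d\ge8$ |
|---|---|---|---|---|
| $s=1$ | $n^{8/9}$ | $n^{5/6}$ | $n^{4/5}$ | $n^{4/5}$ |
| $s=2$ | $n^{14/15}$ | $n^{8/9}$ | $n^{6/7}$ | $n^{(4d+14)/(5d+14)}$ |

The first derivative keeps its value in every dimension, while the benefit of the second fades as $d\to\infty$.

## 5. CONCLUSION AND FUTURE WORK

We have found, to second order, how many independent tilted samples can be generated from $n$ untilted ones. Several questions remain.

(a) The parameters $d$ and $\theta$ are fixed. We have not tracked the dependence of the constants on them.

(b) Our generators use $s$ and $L$. We do not know whether adapting to them has a cost.

(c) Curved supports, nonlinear tilts and densities that vanish near the maximizing face change the deficit region, and may give other exponents.

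## REFERENCES

[1] H. Mandal, D. Gupta, R. Gupta, S. R. Iyer, A. Bandyopadhyay, A. Bassamboo, V. Gupta, S. Juneja. Generating DDPM-based samples from tilted distributions. arXiv:2604.03015, 2026.

[2] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.

[3] S. R. Iyer et al. Fundamental limits for weighted empirical approximations of tilted distributions. arXiv:2512.23979, 2025.

[4] S. Coste, M. Goldman. The Wasserstein cost of importance sampling. arXiv:2605.30055, 2026.

[5] A. Block, Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.

[6] S. Shin, J. Pang, K.-S. Jun. Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.

[7] A. Kurennoy, R. Yarullin, F. Reid. Metropolis–Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.

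[8] N. Thams, S. Saengkyongam, N. Pfister, J. Peters. Statistical testing under distributional shifts. *J. R. Stat. Soc. B* 85, 2023.

[9] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. *ICML*, 2020.

[10] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. *Ann. Statist.* 52, 2024.

[11] L. Le Cam. On the information contained in additional observations. *Ann. Statist.* 2, 1974.

[12] M. G. Low, H. H. Zhou. A complement to Le Cam's theorem. *Ann. Statist.* 35, 2007.

[13] A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton–electron plasma. *Aust. J. Phys.* 18, 1965.

[14] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 2005.

[15] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 1953.

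[16] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.

[17] S. Verdú, T. S. Han. A general formula for channel capacity. *IEEE Trans. Inform. Theory* 40, 1994.

## APPENDIX A. PROOFS

Constants never depend on $t$ or $f$. Inequalities hold for all sufficiently large $\lambda$, where the threshold may depend on $t$ but not on $f$.

### A.1. PRELIMINARIES AND PROOF OF THEOREM 1

Write $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For Poisson processes the following are standard:
$$\mathsf h^2(\mathsf P(F),\mathsf P(F'))=2-2e^{-\frac12\int(\sqrt F-\sqrt{F'})^2},\qquad \operatorname{TV}^2(\mathsf P(F),\mathsf P(F'))\le\int\frac{(F-F')^2}{F'}.\tag{2}$$

Each regime has a length scale $\lambda^{-\eta}$. We set $\eta=1/(2s+d)$ in regime I, $\eta=\gamma$ in regime II, and $\eta=(1+2\gamma)/(d+2)$ in regime III. Substitution gives the following relations. In regimes I and II,
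$$(k+2)\gamma+2s\eta=1,\qquad \eta\ge\gamma,\qquad(2s+d)\eta\ge1.\tag{3}$$
In regime II with $s>1$, and in regime III,
$$(k+4)\gamma+(2s-2)\eta=1,\qquad\eta\le\gamma,\qquad(d+2)\eta\le1+2\gamma,\qquad(2s+d)\eta<2.\tag{4}$$
The last inequality follows by adding the first and third relations. In regime III, the condition $d>2s+k+2$ is equivalent to $d\gamma>1$. Hence $\eta<\gamma$ and $d\eta>1$ there.

**Proof of Theorem 1, given Propositions 1–4.** Put $\delta_0=(t/r)n^{-\gamma}$, so that $n\delta_0\gg\sqrt n$.

From $n$ samples we obtain $\mathsf P(ne^{-\delta_0}f)$ with error $o(1)$, by keeping a Poisson number of them. The process $\mathsf P(ne^{2\delta_0-u}f)$ has mean size at least $m_n+rn\delta_0$. It therefore has at least $m_n$ points with probability $1-o(1)$, and $m_n$ of them chosen at random are independent with density $f_\theta$. Thus
$$\mathcal E(n,m_n)\le\mathcal P(ne^{-\delta_0},3\delta_0;\mathcal F)+o(1).$$

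Conversely, $\mathsf P(ne^{\delta_0/4}f)$ supplies $n$ samples with probability $1-o(1)$. For $f\in\mathcal F_=$, the process $\mathsf P(ne^{\delta_0/2-u}f)$ has the known mean size $rne^{\delta_0/2}\le m_n-rn\delta_0/3$. It can therefore be obtained from $m_n$ tilted samples with error $o(1)$. Thus
$$\mathcal P(ne^{\delta_0/4},\delta_0/4;\mathcal F_=)\le\mathcal E(n,m_n)+o(1).$$

The propositions now give both bounds. The statement about $m^*$ follows because $\mathcal E(n,m)$ is nondecreasing in $m$. ∎

Both generators use a pilot estimate with the classical rates (cf. [16]).

**Lemma 1.** *From a process with law $\mathsf P(\lambda f)$, uniformly in $f\in\mathcal F$, one can construct*

*(a) an estimate $\hat f\ge0$ with $\sup_x\mathbb E(\hat f(x)-f(x))^2\le C\lambda^{-2s/(2s+d)}$;*

*(b) an estimate $\hat f\in\mathcal F$ with $\|\hat f-f\|_\infty\le C(\log\lambda/\lambda)^{s/(2s+d)}$ with probability $1-o(1)$.*

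*Proof.* Partition $Q$ into cubes of side $h$. On each cube, estimate the $L^2$ projection of $f$ onto polynomials of degree less than $q$ by its empirical coefficients. At every point the bias is at most $Ch^s$ and the variance is at most $C/(\lambda h^d)$. For (a), take $h\asymp\lambda^{-1/(2s+d)}$ and the positive part.

For (b), take $h\asymp(\log\lambda/\lambda)^{1/(2s+d)}$. Bernstein's inequality and a union bound over the coefficients give uniform error at most $Ch^s$ with probability $1-o(1)$. Replace the estimate by the first element within $2Ch^s$ of it in a fixed countable sup-norm dense subset of $\mathcal F$, or by $f_0$ if there is none. ∎

### A.2. LEARNING THE DEFICIT: PROOF OF PROPOSITION 1

We begin with a reduction that is also used for Proposition 2. Replacing $\lambda$ by $2\lambda$ changes $t$ by a constant factor, so we take the input to be $\mathsf P(2\lambda f)$. We may assume $t\le1$.

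Split the input into independent processes $\Pi_1,\Pi_2$, each with law $\mathsf P(\lambda f)$. Compute $\hat f$ from $\Pi_1$, and output $\Pi_1$ thinned with retention probability $\min(\rho,1)$. What remains to be output is an independent process with intensity $\lambda\sigma f$, where
$$\sigma=\min(\rho,1)+b,\qquad b=2(\rho-1)_+\le3\delta\,\mathbf 1_D .$$
Suppose that, given $\Pi_1$, we produce from $\Pi_2$ a process within distance $e(\Pi_1)$ of $\mathsf P(\lambda\sigma f)$. Then the total error is at most $\mathbb E\,e(\Pi_1)$.

In regime I, use Lemma 1(a). Thin $\Pi_2$ with retention probability $\min(\rho,1)$, and add an independent Poisson process of intensity $\lambda b\hat f$. By (2) and (3),
$$\mathbb E\,e(\Pi_1)^2\le C\lambda\delta^2\int_D\mathbb E(\hat f-f)^2\le C\lambda^{1-2s\eta}\delta^{k+2}\le Ct^{k+2}.\qquad∎$$

### A.3. TRANSPORTING THE SURPLUS: PROOF OF PROPOSITION 2

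We use the reduction of A.2.

**Step 1: extrapolation.** Put $C_q=(2q)^q$ and $A=13C_q/a_1$. Choose $\ell\in[4A\lambda^{-\eta},8A\lambda^{-\eta}]$ with $1/\ell$ an integer. Since $\eta\le\gamma$ and $t\le1$, we have $\ell\ge2A\delta$. Define nodes and Lagrange weights by
$$v_1=A\delta,\qquad v_i=(i-1)\ell\quad(2\le i\le q),\qquad\tau_i=\prod_{j\ne i}\frac{v_j}{v_j-v_i}.$$
Distinct nodes are at least $\ell/2$ apart. Hence $\tau_1>0$, all $|\tau_i|\le C_q$, and $|\tau_i|\le C\delta/\ell$ for $i\ge2$.

For $x\in D$ write $x^i=x+v_ie_1$. We have $\sum_i\tau_iP(v_i)=P(0)$ for polynomials $P$ of degree less than $q$, so Taylor's theorem gives
$$\Big|f(x)-\sum_i\tau_if(x^i)\Big|\le C\sum_i|\tau_i|v_i^s\le\begin{cases}C\delta^s,&s\le1,\\ C\delta\ell^{s-1},&s>1.\end{cases}\tag{5}$$

The sets $D$ and $D_i=D+v_ie_1$ are disjoint subsets of $Q$, because $x_1<\delta/a_1$ on $D$. On $D_i$ we have $u\ge13C_q\delta$. Therefore
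$$\tfrac12\big(1-\rho(x^i)\big)\ge3C_q\delta\ge|\tau_i|\,b(x).\tag{6}$$

**Step 2: the ideal rearrangement.** Independently mark each point of $\Pi_2$ as a *donor* with probability $(1-\rho)_+/2$. Donors are never output. The remaining *main* points form an independent Poisson process with intensity $\lambda\beta f$, where $\beta=1-(1-\rho)_+/2\ge1/2$.

Off $D$, define $\beta^*(x^i)=\beta(x^i)-\tau_ib(x)$ on $D_i$, and $\beta^*=\beta$ elsewhere. By (6), $\beta^*\ge\sigma$ off $D$. Put
$$F^\circ=\beta^*f\ \text{ off }D,\qquad F^\circ(x)=f(x)+b(x)\sum_i\tau_if(x^i)\ \text{ on }D.$$
Thus $F^\circ$ arises from $\beta f$ by a signed flow $\tau_ib(x)f(x^i)$ from $x^i$ to $x$.

The generator moves the main points so as to approximate $\mathsf P(\lambda F^\circ)$. It then thins off $D$ with retention probability $\sigma/\beta^*$. Applied to $\mathsf P(\lambda F^\circ)$ itself, this thinning gives intensity exactly $\lambda\sigma f$ off $D$. By (2) and (5), the squared distance of the result from $\mathsf P(\lambda\sigma f)$ is at most
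$$C\lambda\delta^{k+2+2s}\quad(s\le1),\qquad\qquad C\lambda\delta^{k+4}\ell^{2s-2}\quad(s>1).\tag{7}$$
By (3) and (4), each bound is at most $Ct^2$.

*Moves of the first kind.* For each $i$ with $\tau_i>0$, move a main point at $x^i$ to $x$ with probability $\tau_ib(x)/\beta(x^i)$. This realizes the required flow exactly.

If $s\le1$, then $q=1$ and $\tau_1=1$. The moved process has law $\mathsf P(\lambda F^\circ)$, and the proof is complete.

From now on let $s>1$. Use Lemma 1(b), and condition on a value of $\Pi_1$ for which its bound holds. Put $\varphi=f/\hat f$. Since $f,\hat f\in\mathcal F$ and $(2s+d)\eta<2$,
$$\|\varphi\|_s\le C,\qquad\|\varphi-1\|_\infty^2\le\ell^s.\tag{8}$$

**Step 3: private pools.** Partition $Q$ into columns $[0,1]\times Q'$, where $Q'$ is a cube of side $\ell$. Fix a column. Let $U$ be its intersection with $D\cup D_1\cup\dots\cup D_q$, and let $N$ be the number of main points in $U$. Put
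$$\nu=\frac{C_1\delta^2}{\ell},\qquad p=1-e^{-\nu},\qquad\kappa=\frac{\delta^2}{\lambda\ell^{d+2}},\qquad H=H_0\sqrt{1+\kappa N}.$$
The large constant $C_1$ is fixed in Step 4, independently of $H_0$. The constant $H_0\ge q$ is then taken large. Note that $\nu\to0$.

By (4), $\kappa\le C$. Since $|U|\le C\delta^k\ell^{d-k}$, we also have $\kappa\,\mathbb EN\le C(\delta/\ell)^{k+2}\le C$. Hence $\mathbb Ee^{\kappa N}\le C$. The Poisson identity $\mathbb E[N\phi(N)]=\mathbb EN\cdot\mathbb E\phi(N+1)$ now yields
$$\mathbb E[NH^{2s}]\le C\,\mathbb EN.\tag{9}$$

If $2H\ell>1$, we make only moves of the first kind in this column. Otherwise let $S=[H\ell,2H\ell]\times Q'$, and let $\pi$ be the uniform law on $S$. On $S$ we have $1-\rho\ge cH\ell$.

Assign each donor $y\in S$, independently, to at most one of the $N$ points. Each of them receives it with probability
$$\frac{2\nu}{\lambda|S|\,\hat f(y)(1-\rho(y))}\le\frac{CC_1\kappa}{H^2}.$$
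These $N$ probabilities sum to at most $CC_1/H_0^2\le1$. Given the main process, the resulting pools are independent Poisson processes with intensity measure $\nu\varphi\,d\pi$.

For a given point, let $I$ indicate that its pool is nonempty. If $I=1$, let $\zeta$ be a uniformly chosen member of the pool. With $\bar\varphi=\int\varphi\,d\pi$, every bounded $\Psi$ satisfies
$$\mathbb E\Big[\frac Ip\,\Psi(\zeta)\Big]=\omega\int\Psi\varphi\,d\pi,\qquad\omega=\frac{1-e^{-\nu\bar\varphi}}{(1-e^{-\nu})\bar\varphi}=1+O(\|\varphi-1\|_\infty).\tag{10}$$

Let $K(y,\zeta)$ be the reproducing kernel of the polynomials of degree less than $q$ in $L^2(\pi)$, extended polynomially in $y$. The affine map taking $S$ to the unit cube turns $K$ into a fixed polynomial. It takes $[0,2H\ell]\times Q'\supset U$ to a fixed box. So $|K|\le C$ on $U\times S$, and for $x\in D\cap U$,
$$|K(x^i,\zeta)-K(x,\zeta)|\le\frac{Cv_i}{H\ell}\le\frac12.\tag{11}$$
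Put $\tilde\varphi(y)=\int K(y,\zeta)\varphi(\zeta)\,\pi(d\zeta)$. Subtracting a Taylor polynomial of $\varphi$ gives
$$|\tilde\varphi-\varphi|\le C(H\ell)^s\quad\text{on }U.\tag{12}$$

**Step 4: moves of the second kind.** Let $\tau_i<0$, so that $i\ge2$. For $x\in D\cap U$ write $z=x^i$ and
$$\alpha=|\tau_i|\,b(x)\hat f(z)\le C\delta^2/\ell .$$
The required net flow from $x$ to $z$ is $\alpha\varphi(z)$. Each main point uses its own $(I,\zeta)$ and moves with the following probabilities:
$$x\to z:\quad\frac{\alpha}{\hat f(x)}\Big(1+\frac Ip\big[1+2K(z,\zeta)-2K(x,\zeta)\big]\Big),\qquad\qquad z\to x:\quad\frac{\alpha}{\beta(z)\hat f(z)}\cdot\frac Ip .$$
By (11) the square bracket lies in $[0,2]$. So these numbers are nonnegative and at most $C/C_1$. Choose $C_1$ so that they are at most $1/q$. The possible moves of a point can then be made mutually exclusive, and every point moves at most once.

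By (10), and because $\beta(x)=1$, the net flow from $x$ to $z$ is
$$\alpha\varphi(x)\big(1+\omega[\bar\varphi+2\tilde\varphi(z)-2\tilde\varphi(x)]\big)-\alpha\omega\bar\varphi\,\varphi(z).$$
By (12), replacing $\tilde\varphi$ with $\varphi$ changes this by at most $C\alpha(H\ell)^s$. After that replacement, the net flow minus the required flow equals
$$\alpha\,\big(\varphi(x)-\varphi(z)\big)\big(1+\omega\bar\varphi-2\omega\varphi(x)\big).$$
Both brackets are $O(\|\varphi-1\|_\infty)$. By (8), this expression is $O(\alpha\ell^s)$.

**Step 5: the joint law.** Given $N$, the main points in $U$ are independent with density proportional to $\beta f$. Their pools are independent of one another and of the positions. After the moves, the points are therefore still independent, with density proportional to a function $F_N$ equal to $\beta f$ plus inflow minus outflow. Step 4 gives
$$|F_N-F^\circ|\le C\frac{\delta^2}{\ell}(H\ell)^s\quad\text{on }U.\tag{13}$$
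This also holds when $2H\ell>1$, since the omitted flows are $O(\delta^2/\ell)$.

The functions $F_N$, $F^\circ$ and $\beta f$ have the same integral over $U$. In particular, $N$ has the law of the number of points of $\mathsf P(\lambda F^\circ)$ in $U$. Also $F^\circ\ge c$. By the chain rule, the inequality $\mathrm{KL}\le\chi^2$, (13) and (9), the KL divergence of the moved process on $U$ from the ideal one is at most
$$C\delta^4\ell^{2s-2}\,\mathbb E[NH^{2s}]\le C\delta^4\ell^{2s-2}\,\mathbb EN .$$

Different columns are independent, and main points outside the sets $U$ are untouched. The expectations $\mathbb EN$ sum to at most $C\lambda\delta^k$. So the total divergence is at most $C\lambda\delta^{k+4}\ell^{2s-2}\le Ct^2$. Pinsker's inequality and (7) give $e(\Pi_1)\le Ct$ outside an event of probability $o(1)$. ∎

### A.4. AN INFORMATION BOUND: PROOF OF PROPOSITION 3

The next lemma lets us ignore the two linear constraints that define $\mathcal F_=$.

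**Lemma 2.** *Let $B_1,\dots,B_J\subset Q$ be cubes of side $\ell$ with disjoint interiors, where $J\ell^d\to0$ and $\lambda\ell^{2s+d}\le C$. Let $\psi_j$ be smooth on $Q$ and vanish outside $B_j$, with derivatives of each order $i\le q$ bounded by $Ca_0\ell^{s-i}$. For $\xi$ uniform on $\{\pm1\}^J$, put*
$$\tilde f_\xi=f_0\Big(1+\sum_j\xi_j\psi_j\Big).$$
*Given $\xi$, let $X\sim\mathsf P(\lambda\tilde f_\xi)$ and $Y\sim\mathsf P(\lambda\rho\tilde f_\xi)$. If $a_0$ is a sufficiently small constant, then*
$$\mathcal P(\lambda,\delta;\mathcal F_=)\ge\inf_G\operatorname{TV}\big((\xi,G(X)),(\xi,Y)\big)-o(1).$$

*Proof.* The derivative bounds and disjoint supports give $\|\tilde f_\xi-f_0\|_s\le Ca_0$. Let $\phi_1,\phi_2$ be the dual basis to $1,e^{-u}$ in their span in $L^2(Q)$. Put
$$\alpha_1=\int(\tilde f_\xi-f_0),\qquad\alpha_2=\int e^{-u}(\tilde f_\xi-f_0),\qquad f_\xi=\tilde f_\xi-\alpha_1\phi_1-\alpha_2\phi_2 .$$
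Since $|\alpha_i|\le C\ell^s\to0$, Assumption 1 gives $f_\xi\in\mathcal F_=$ for every $\xi$. Moreover $\lambda\,\mathbb E\alpha_i^2\le C\lambda J\ell^{2s+2d}\to0$. By (2), replacing $f_\xi$ with $\tilde f_\xi$ changes the input and target laws by $o(1)$ on average. Finally, bound the supremum over $\mathcal F_=$ below by the average over $\xi$. ∎

We turn to the proposition, and may assume $t\ge1$. Let $\ell=c_0\lambda^{-\eta}$ with $c_0$ small. Since $\eta\ge\gamma$, the set $\{u\le\delta/2\}$ contains $J\asymp\delta^k\ell^{-d}$ cubes $B_j$ of side $\ell$ with disjoint interiors. Let $\psi_j$ be $a_0\ell^s$ times a fixed nonzero smooth bump rescaled to $B_j$. Lemma 2 applies by (3). Put
$$z_j=\lambda\int f_0\big(\sqrt{1+\psi_j}-\sqrt{1-\psi_j}\big)^2\asymp\lambda\ell^{2s+d}\le C,\qquad Z=\sum_jz_j .$$
By (3), $\delta^2Z\asymp t^{k+2}$.

For $v>0$, call $\mathsf P(v\lambda\tilde f_\xi)$ restricted to the cubes the process at *level* $v$. Let $p^\pm_{j,v}$ be its density on $B_j$ when $\xi_j=\pm1$, with respect to a unit-rate Poisson process. Define
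$$\imath_v(\xi,y)=\sum_j\log\frac{2p^{\xi_j}_{j,v}}{p^+_{j,v}+p^-_{j,v}}(y\cap B_j).$$
When $y$ is the process at level $v$, the summands are independent. Let $I_v$ be the mean of their sum, which is a mutual information.

*Variance.* Apply $y\log^2y\le(y-1)^2$ with $y=2p^\pm/(p^++p^-)$. The second moment of the $j$th summand is then at most
$$\int\frac{(p^+-p^-)^2}{2(p^++p^-)}\le\mathsf h^2(p^+,p^-)\le vz_j .$$
Hence $\operatorname{Var}\imath_v\le vZ$.

*Increment.* Fix $v=1+\delta/2$. On $B_j$, the process at level $v$ is the union of conditionally independent processes $X_j$ and $X_j'$ at levels $1$ and $\delta/2$. The union is sufficient for $\xi_j$, so
$$I_v-I_1=\sum_jI(\xi_j;X_j'\mid X_j).$$
Let $\varpi=\mathbb P(\xi_j=1\mid X_j)$, let $P_\pm$ be the two laws of $X_j'$, and put $\bar P=\varpi P_++(1-\varpi)P_-$. Since $\mathrm{KL}\ge\mathsf h^2$,
$$\varpi\,\mathrm{KL}(P_+\|\bar P)+(1-\varpi)\,\mathrm{KL}(P_-\|\bar P)\ge\varpi(1-\varpi)\,\mathsf h^2(P_+,P_-).$$
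By (2), $\mathsf h^2(P_+,P_-)\ge c\delta z_j$ and $\mathbb E\sqrt{\varpi(1-\varpi)}=\frac12e^{-z_j/2}\ge c$. Therefore
$$3\Delta:=I_v-I_1\ge c\delta Z\to\infty .$$

*The test.* On the cubes $\rho\ge v$. Given a configuration, thin it there with retention probability $v/\rho$, call the result $y'$, and accept if $\imath_v(\xi,y')>I_1+2\Delta$. By Chebyshev's inequality, $Y$ is accepted with probability at least $1-2Z/\Delta^2$.

For $G(X)$ we change measure, as in [17]. Let $\bar\xi$ be an independent copy of $\xi$. The law of $(\xi,X,y')$ has density $e^{\imath_1}$ with respect to that of $(\bar\xi,X,y')$. Also $\mathbb Ee^{\imath_v(\bar\xi,y)}=1$ for every $y$. So the acceptance probability is at most
$$\mathbb P\big(\imath_1(\xi,X)>I_1+\Delta\big)+e^{I_1+\Delta}\,\mathbb P\big(\imath_v(\bar\xi,y')>I_1+2\Delta\big)\le\frac Z{\Delta^2}+e^{-\Delta}.$$
Since $Z/\Delta^2\le C/(\delta^2Z)\le C/t$, Lemma 2 completes the proof. ∎

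### A.5. A BOUND FOR SPARSE DATA: PROOF OF PROPOSITION 4

We may assume that $t$ exceeds a large constant. Let $\ell=\lambda^{-\eta}$. In regime III,
$$\delta/\ell\to0,\qquad\lambda\ell^d\to0,\qquad\lambda\ell^{d+2}=\lambda^{-2\gamma}\le2\delta^2/t^2.\tag{14}$$

Take $J\asymp\ell^{k-d}$ cubes $B_j=x_j+[0,\ell]^d$ with disjoint interiors and $u(x_j)=0$. Fix a smooth function $\chi:[0,\infty)^k\times\mathbb R^{d-k}\to[0,1]$ that is supported in $[0,1)^k\times(0,1)^{d-k}$ and equals $1$ on $[0,\frac12]^k\times[\frac14,\frac34]^{d-k}$. Put
$$\psi_j(x)=a_0\,\ell^{s-1}\big(\delta-u(x)\big)\,\chi\big((x-x_j)/\ell\big).$$
Lemma 2 applies. The key property of this choice is that $\psi_j\ge0$ where $\rho\ge1$, and $\psi_j\le0$ where $\rho\le1$.

For a configuration $y$, define
$$R_j^\pm(y)=\prod_{x\in y\cap B_j}(1\pm\psi_j(x)),\qquad\Gamma_j=(R_j^+-R_j^-)_+ .$$
Say that $y$ *flags* $j$ if $\Gamma_j(y)>0$. This requires a point in $D\cap B_j$. So, given either value of $\xi_j$, each of $X$ and $Y$ flags $j$ with probability at most $C\mu$, where $\mu=\lambda\delta^k\ell^{d-k}$.

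Let $\mathbb E_0$ and $\mathbb E_0'$ denote expectation under $\mathsf P(\lambda f_0)$ and $\mathsf P(\lambda\rho f_0)$. On $B_j$, given $\xi_j=\pm1$, the processes $X$ and $Y$ have densities $e^{\mp g_j}R_j^\pm$ and $e^{\mp g_j'}R_j^\pm$ with respect to these two laws. Here
$$g_j=\lambda\int f_0\psi_j=o(1),\qquad g_j'=\lambda\int\rho f_0\psi_j,\qquad|g_j-g_j'|\le C\lambda\ell^{d+s+1}.$$
The last bound holds because $|\rho-1|\le C\ell$ on $B_j$. Define
$$W_j=\xi_je^{\xi_jg_j},\qquad T(\xi,y)=\sum_jW_j\mathbf 1\{y\text{ flags }j\},\qquad V=\tfrac12\sum_j\mathbb E_0\Gamma_j .$$

*The payoff of the target.* We obtain $\mathsf P(\lambda\rho f_0)$ from $\mathsf P(\lambda f_0)$ by deleting points where $\rho<1$ and adding a Poisson process of intensity $\lambda(\rho-1)_+f_0$. By the sign property, neither operation decreases $R_j^+$ or increases $R_j^-$. If $B_j$ was empty and exactly one point $x$ is added to it, then $\Gamma_j$ increases by $2\psi_j(x)$. Since $\lambda\ell^d\to0$, it follows that
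$$\mathbb E_0'\Gamma_j-\mathbb E_0\Gamma_j\ge c\lambda\int_D(\rho-1)f_0\psi_j\ge c\mu\,\delta^2\ell^{s-1}.$$
On the other hand,
$$\mathbb E\big[W_j\mathbf 1\{Y\text{ flags }j\}\big]=\tfrac12\mathbb E_0'\Big[\big(e^{g_j-g_j'}R_j^+-e^{g_j'-g_j}R_j^-\big)\mathbf 1\{\Gamma_j>0\}\Big]\ge\tfrac12\mathbb E_0'\Gamma_j-C\mu\,\lambda\ell^{d+s+1}.$$
By (14), the last term is at most $C\mu\delta^2\ell^{s-1}/t^2$. Put $\Lambda=\lambda\delta^k\asymp J\mu$, which tends to infinity. Summing over $j$, for $t$ large we obtain
$$\mathbb E\,T(\xi,Y)\ge V+3\Delta,\qquad\Delta=c\Lambda\,\delta^2\ell^{s-1}.$$

*The test.* Accept $y$ if $T(\xi,y)\ge V+2\Delta$ and $y$ flags at most $C_2\Lambda$ cubes, where $C_2$ is a large constant. For $y=Y$, both $T$ and the number of flags are sums of independent terms with total variance at most $C\Lambda$. The expected number of flags is at most $C\Lambda$. So $Y$ is accepted with probability at least $1-C\Lambda/\Delta^2-o(1)$.

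*The payoff of a generator.* Bayes' formula gives
$$\mathbb E[W_j\mid X]=\frac{R_j^+-R_j^-}{e^{-g_j}R_j^++e^{g_j}R_j^-}(X).$$
Hence $\Sigma=\sum_j(\mathbb E[W_j\mid X])_+$ has mean $V$. Its terms are independent and bounded, and the $j$th vanishes unless $X$ flags $j$. Therefore $\mathbb P(\Sigma>V+\Delta)\le C\Lambda/\Delta^2$.

Given $X$ and $G(X)$, the signs $\xi_j$ are independent and have their posterior laws given $X$. So $T(\xi,G(X))$ has conditional mean at most $\Sigma$, and conditional variance at most $C$ times the number of flags. By Chebyshev's inequality, $G(X)$ is accepted with probability at most $C\Lambda/\Delta^2$, whatever $G$ is.

Finally, (4) gives $\Delta^2/\Lambda\asymp\lambda\delta^{k+4}\ell^{2s-2}\to t^{k+4}$. Lemma 2 completes the proof. ∎
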